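# Exact Stabilizability Conditions for Stochastic Linear Networked and Quantized Control Systems under Three Classes of Scheduling Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a linear plant can be stabilized in mean square by nodes that take turns on one network with finite packets and random intervals, delays and dropouts. Each node has its own i.i.d. link law, the intervals are bounded, the delays do not exceed them, and all outcomes are acknowledged to all devices. The coders and the controller may be designed freely, using known bounds on the initial state and the disturbance. For sensor nodes with arbitrary output matrices, explicit necessary and sufficient conditions are established for periodic, acknowledgment-driven and state-dependent protocols. The last of these assumes that the sensors hear one another. The first two also hold with networked actuators, provided that each actuator node reaches each unstable generalized eigenspace either fully or not at all. An example shows that scheduling by acknowledgments can enlarge the admissible transmission interval by a factor approaching the number of nodes.

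## I. Introduction

In a networked control system (NCS), the sensors and actuators of a plant share one medium. Five effects then act together: packets are finite, transmission intervals vary, packets are delayed, packets are lost, and a protocol admits one node at a time. A designer needs to know how slow and how lossy the network may be. The designer also needs to know what is gained by replacing Round-Robin (RR) with a dynamic protocol such as Try-Once-Discard (TOD) [2].

Two lines of work address these questions. The first fixes the controller and the protocol and derives sufficient conditions for stability [2]–[5]. In particular, Ren and Xiong [1] combine all five effects in one stochastic model and give matrix inequalities for periodic and quadratic protocols. When such inequalities are infeasible, nothing can be concluded.

The second line seeks limits that hold for all coders and controllers [6], [7], but on simpler networks. For one encoder and a random rate, the conditions of [8] are tight for scalar plants and leave a gap for vector plants. An analogous gap is closed in dimension two in [9] by adaptive time sharing. Several sensors with deterministic channels are treated in [10]–[12], with tightness subject to conditions on the eigenstructure. Periodic scheduling under losses, without quantization, is studied in [13]. To our knowledge, no exact condition is available when nodes with partial and overlapping views of the plant compete for a random finite-rate network.

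This paper provides such conditions. Our first contribution is to attach a convex function $\varphi_j(p)$ to each node $j$, where $p$ ranges over a finite-dimensional simplex, and to show that these functions decide stabilizability:

| Protocol class | Necessary and sufficient condition |
|---|---|
| periodic | some fixed average of the $\varphi_j(p)$ is negative for all $p$ |
| acknowledgment-driven | $\min_j\varphi_j(p)<0$ for all $p$ |
| state-dependent | $\sum_j2^{-\varphi_j(p)/b(p)}>1$ for all $p$, with $b(p)$ explicit |

The results assume i.i.d. links with bounded intervals, delays within one interval, public acknowledgments, and known bounds on the initial state and the disturbance. Repeated eigenvalues and arbitrary overlaps between sensors are allowed. The third row is proved sufficient for sensor networks in which the sensors hear one another. The first two rows do not need this, and they cover networked actuators under Assumption 2 below. All three conditions are necessary without these restrictions, so they also limit linear controllers with finite-level zoom quantizers and quadratic protocols.

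Our second contribution is a comparison of the classes. With identical links and acknowledgment-driven scheduling, distributing the sensors over many nodes costs nothing. Acknowledgments give no advantage over periodic scheduling on a deterministic network. With $L$ nodes and a common interval law independent of the losses, they gain at most a factor $L$ in the interval, and this factor is sharp.

Several ideas are borrowed. The lower bound refines the volume arguments of [6]–[8] with a Hölder step familiar from guessing [14]. The scheduler is related to max-weight and largest-delay-first rules [15], [16]. Sending only the digits that the receiver lacks is a form of binning [17], used for control in [18]. That the grant itself carries information parallels the timing information of [19].

Section II describes the model. Section III defines the functions $\varphi_j$ and proves the lower bound. Section IV constructs matching designs. Section V gives an example, and Section VI concludes.

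*Notation:* $\log$ has base 2 and $z^+:=\max\{z,0\}$. $\mathbb B$ is the closed unit ball, $\mathrm{vol}_i$ is $i$-dimensional volume, and $P_i$ is the projection on the first $i$ coordinates. All maps in a design are Borel.

## II. System Model and Problem Formulation

Consider the plant
$$\dot x=Ax+Bu+w,\qquad y_j=H_jx,\quad j\in\mathfrak S,\tag{1}$$
where $x\in\mathbb R^n$, $(A,B)$ is stabilizable, $w$ is a measurable disturbance, and $\mathfrak S$ is the set of sensor nodes. Let $\mathcal N_j$ be the unobservable subspace of $(A,H_j)$.

A *mode* $m$ is an eigenvalue, or conjugate pair, with nonnegative real part. Let $X_m$ be its real generalized eigenspace, $n_m:=\dim X_m$, and let $\lambda_m$ be its real part divided by $\ln2$. We assume $X_+:=\bigoplus_mX_m\ne\{0\}$ and write $x_m$, $x_+$ for the spectral components of $x$. Every $A$-invariant subspace is the direct sum of its intersections with the $X_m$ and with the stable subspace.

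### A. Information Transmission

In the *one-sided* configuration the node set is $\mathfrak L=\mathfrak S$, and the controller sets $u$ directly. In the *two-sided* configuration $Bu=\sum_{j\in\mathfrak A}B_ju_j$ and $\mathfrak L=\mathfrak S\cup\mathfrak A$. A grant to an actuator node $j\in\mathfrak A$ lets the controller send a packet to that node. Put $L:=|\mathfrak L|$.

At time $t_k$, with $t_0=0$, the protocol grants the network to $\sigma_k\in\mathfrak L$, and a packet of $\bar R$ bits is sent. Its first $R_k$ bits arrive at $t_k+\tau_k$, and $t_{k+1}=t_k+h_k$. A dropout is the case $R_k=0$.

**Assumption 1.** Given the past and $\sigma_k=j$, the outcome $\omega_k=(h_k,\tau_k,R_k)$ has a fixed law $\mathbb P_j$, under which $0<\varepsilon\le h\le h_{\rm mati}$, $0\le\tau\le h$ and $R\in\{0,\dots,\bar R\}$. All devices know $\sigma_k$ at $t_k$ and $\omega_k$ by $t_{k+1}$.

The sequence of past pairs $(\sigma_k,\omega_k)$ is the *record*. Besides the record, a sensor uses its own past output, the controller uses the delivered sensor bits, and an actuator uses the bits delivered to it. The network is *broadcast* if the sensors can also read all delivered bits. Inputs may be arbitrary piecewise continuous functions of this information.

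Let $\mathcal R_j$ be the reachable subspace of $(A,B_j)$. Actuator $j$ *reaches* mode $m$ if $\mathcal R_j\cap X_m\neq\{0\}$.

**Assumption 2** (two-sided configuration only). If actuator $j$ reaches mode $m$, then $X_m\subseteq\mathcal R_j$.

This holds if there is one actuator node, or if the eigenvalues with nonnegative real part are simple. No such assumption is made on the sensors.

### B. Time-scheduling Protocols

1) *Periodic:* $(\sigma_k)$ is a fixed periodic sequence. We write $\pi_j$ for the frequency of node $j$.

2) *Acknowledgment-driven:* $\sigma_k$ is a function of the record.

3) *State-dependent:* $\sigma_k$ is any function of the past of the whole loop, including $x$. This class contains TOD and the quadratic protocols of [1], [5].

### C. Problem Statement

**Definition 1.** The system is *stabilizable* in a class of protocols if there are $c_1,c_2,\gamma>0$ with the following property. For all $r>0$ and $d\ge0$, some protocol in the class and some coders and controller achieve
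$$\mathbb E\sup_{t_k\le t\le t_{k+1}}\|x(t)\|^2\le c_1r^2e^{-c_2k}+\gamma d^2\tag{2}$$
for all $k$, whenever $\|x(0)\|\le r$ and $\sup_t\|w(t)\|\le d$.

This is exponential mean-square input-to-state stability, with the bounds $r$ and $d$ available to the design.

## III. Cuts and a Lower Bound

A *cut* $c$ has a dimension $n(c)$, a growth rate $\Lambda(c)$, and a set of nodes that *serve* it. There are two kinds.

- A *sensor cut* is a nonzero subspace $W=\bigoplus_mW_m$, where each $W_m$ is either $\{0\}$ or $X_m\cap\bigcap_{j\in J_m}\mathcal N_j$ for some $J_m\subseteq\mathfrak S$. Here $n(c)=\dim W$ and $\Lambda(c)=\sum_m\lambda_m\dim W_m$. It is served by the sensors with $W\not\subseteq\mathcal N_j$.
- An *actuator cut*, present only in the two-sided configuration, is a nonempty set $I$ of modes. Here $n(c)=\sum_In_m$ and $\Lambda(c)=\sum_In_m\lambda_m$. It is served by the actuators that reach some mode of $I$.

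There are finitely many cuts. For a probability vector $p$ on them, put
$$a(p):=\sum_c\frac{2p_c\Lambda(c)}{n(c)},\qquad b_j(p):=\sum_{c\text{ served by }j}\frac{2p_c}{n(c)},\qquad b(p):=\sum_c\frac{2p_c}{n(c)},$$
$$\varphi_j(p):=\log\mathbb E_j\,2^{\,a(p)h-b_j(p)R},\qquad \psi(p):=-b(p)\log\sum_{j\in\mathfrak L}2^{-\varphi_j(p)/b(p)}.$$
Note that $b_j\le b$ and $2/n\le b\le2$. Define
$$\Phi_{\rm per}(\pi):=\max_p\sum_j\pi_j\varphi_j(p),\qquad\Phi_{\rm ack}:=\max_p\min_j\varphi_j(p),\qquad\Phi_{\rm st}:=\max_p\psi(p),\tag{3}$$
and let $\Phi_{\rm per}$ be the minimum of $\Phi_{\rm per}(\pi)$ over probability vectors $\pi$. Then $\Phi_{\rm st}\le\Phi_{\rm ack}\le\Phi_{\rm per}$.

Each $\varphi_j$ is convex, so the first maximum in (3) is attained at a single cut, and $\Phi_{\rm per}$ is the value of a linear program. The delays do not enter (3).

**Lemma 1.** Let Assumption 1 hold, in either configuration, with or without broadcast. Let $w=0$ and let $x(0)$ be uniform on the unit ball of $X_+$. There is $\kappa>0$ such that, for every design, every $p$ and every $N$,
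$$\mathbb E\|x(t_N)\|^2\ge\kappa\cdot\begin{cases}2^{\sum_{k<N}\varphi_{\sigma_k}(p)}&\text{for a periodic protocol,}\\2^{N\min_j\varphi_j(p)}&\text{for an acknowledgment-driven protocol,}\\2^{N\psi(p)}&\text{for a state-dependent protocol.}\end{cases}$$
Hence stabilizability requires $\Phi_{\rm per}(\pi)<0$, $\Phi_{\rm ack}<0$ and $\Phi_{\rm st}<0$, respectively.

*Proof.* Fix a record $\rho$ of $N$ slots. Let $G$ be the set of initial states that produce the grants of $\rho$ when the outcomes are those of $\rho$, and let $g=g(\rho)$ be its probability. For a cut $c$, let $S_c$ be the sum of $R_k$ over the slots whose node serves $c$. We claim that, with $\rho$ fixed,
$$\mathbb P\{x(0)\in G,\ \|x(t_N)\|\le\zeta\}\le C\zeta^{n(c)}2^{S_c-\Lambda(c)t_N}\quad\text{for all }\zeta>0,\tag{4}$$
where $C$ depends only on the plant.

Let $c=W$ be a sensor cut. Take two points of $G$ in one coset of $W$ for which the sensors serving $c$ deliver the same bits. As long as the inputs agree, the other sensors see the same outputs. By induction on the slots, all delivered bits and all inputs agree. So at most $2^{S_c}$ input functions occur on this part of $G$. For each of them, $x(t_N)$ is a translate of $e^{At_N}x(0)$, and $e^{At_N}$ multiplies volume in $W$ by $2^{\Lambda(c)t_N}$. Fubini's theorem gives (4).

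Let $c=I$ be an actuator cut. Only the actuators serving $c$ affect $(x_m)_{m\in I}$, and they receive $S_c$ bits in total. So this component of $x(t_N)-e^{At_N}x(0)$ takes at most $2^{S_c}$ values, and (4) follows again.

Choose $\zeta$ so that the right side of (4) equals $g/2$. This gives
$$\mathbb E\big[\|x(t_N)\|^2\mathbf 1_G\big]\ge\kappa\,g\,\big(g\,2^{\Lambda(c)t_N-S_c}\big)^{2/n(c)}.$$
Take the geometric mean over $c$ with weights $p_c$, and integrate over records. We obtain $\mathbb E\|x(t_N)\|^2\ge\kappa Z_N$, where
$$Z_N:=\sum_{\sigma_0,\dots,\sigma_{N-1}}\int g(\rho)^{1+b}\prod_{k<N}2^{ah_k-b_{\sigma_k}R_k}\,\mathbb P_{\sigma_k}(d\omega_k),\qquad Z_0=1.$$

The next grant splits $G$ into parts of probabilities $g_j$, which do not depend on $\omega_N$. So passing to $Z_{N+1}$ replaces $g^{1+b}$ by $\sum_jg_j^{1+b}2^{\varphi_j}$. In the first two classes one $g_j$ equals $g$. In the third, Hölder's inequality gives
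$$\sum_jg_j^{1+b}2^{\varphi_j}\ge g^{1+b}\Big(\sum_j2^{-\varphi_j/b}\Big)^{-b}=g^{1+b}2^{\psi}.$$
This proves the three bounds. The last claim follows from (2) with $r=1$ and $d=0$. ∎

## IV. Stabilizability Analysis

Both designs below work in *frames* of $T$ slots and have two small parameters $\delta$ and $\eta$. The parameters are chosen in the order $\delta,T,\eta$. Constants $C,C_0,C_1$ and $O(\cdot)$ depend only on the plant, the link laws and $\delta$. Terms $O_T(\cdot)$ may also depend on $T$. Constants $C'$ may depend on all parameters, but not on $r$ or $d$.

Choose an inner product that makes the $X_m$ and the stable subspace mutually orthogonal, with $\|e^{At}x_m\|\le2^{(\lambda_m+\delta)t}\|x_m\|$ for $t\ge0$. After multiplying $r$ and $d$ by a constant, we use this norm throughout. We need four elementary facts.

**(F1)** Let $v$ be reachable by an actuator, or by $B$ in the one-sided configuration. An input of size $C\|v\|$ on $[t,t+\varepsilon/2]$ has the same later effect as the jump $x\mapsto x+v$ at time $t$. We use only such inputs, and $x(t)$ denotes the state after the jump when the designs are described.

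**(F2)** By least squares on $[t+\varepsilon/2,t+\varepsilon]$, sensor $j$ then obtains $f^\top x(t)$ with error at most $Cd$, for every unit vector $f\perp\mathcal N_j$.

**(F3)** For $e\in X_m$ and $J\subseteq\mathfrak S$,
$$\operatorname{dist}\Big(e,X_m\cap\bigcap_{j\in J}\mathcal N_j\Big)\le C\max_{j\in J}\operatorname{dist}(e,\mathcal N_j),$$
since both sides are norms on the same quotient space.

**(F4)** Over a duration $D$, the disturbance changes $x_m$ by at most $Cd\,2^{(\lambda_m+\delta)D}$.

**Lemma 2.** Let $V_l\ge0$ be attached to the start of frame $l$, with $V_{-1}=0$ and $V_0\le C'(r^2+d^2)$. Suppose that
$$\mathbb EV_{l+1}\le\tfrac12\mathbb EV_l+C'd^2,\tag{5}$$
and that $\|x_+\|^2+\|u\|^2\le C'(V_{l-1}+V_l+d^2)$ throughout frame $l$. Then (2) holds.

*Proof.* Iterating (5) bounds $x_+$ and $u$ as in (2). Every frame lasts between $T\varepsilon$ and $Th_{\rm mati}$. So in frame $l$ the stable component is at most
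$$C'\Big(r\theta^l+d+\sum_{i\le l}\theta^{l-i}\sup_{\text{frame }i}\|u\|\Big)$$
for some $\theta<1$. Minkowski's inequality completes the proof. ∎

### A. The Acknowledgment-Driven and Periodic Protocol Cases

The following code does not require the sender to know the receiver's estimate.

**Lemma 3.** A sender holds between one and $n$ reals $z_\alpha$. A receiver knows each $z_\alpha$ within $C_1v_\alpha$, where $C_1\ge1$ and the $v_\alpha>0$ are known to both. There is a bit stream whose first $S$ bits, for every $S$, determine each $z_\alpha$ within a number $\zeta$. This number depends only on $S$ and the $v_\alpha$, and
$$\zeta\ge2^{-S}\max_\alpha v_\alpha,\qquad\sum_\alpha\big(\log(v_\alpha/\zeta)\big)^+\ge S-C.\tag{6}$$

*Proof.* Put $l_\alpha:=\lceil\log(8C_1v_\alpha)\rceil$. Send the digits $\lfloor z_\alpha/2^l\rfloor\bmod2$, for all $\alpha$ and all integers $l<l_\alpha$, in order of decreasing $l$.

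The digits $l_\alpha-1,\dots,l$ place $z_\alpha$ in a union of intervals of length $2^l$, separated by gaps of length at least $4C_1v_\alpha$. The receiver's prior interval meets only one of them.

Let $l^*$ be the least integer with $\sum_\alpha(l_\alpha-l^*)^+\le S$, and put $\zeta:=2^{l^*}$. If $l_\alpha\le l^*$, the prior already determines $z_\alpha$ within $\zeta$. The first inequality in (6) follows from $l^*\ge\max_\alpha l_\alpha-S$. The second follows from $\sum_\alpha(l_\alpha-l^*+1)^+>S$. ∎

**Theorem 1.** Let Assumption 1 hold, and Assumption 2 in the two-sided configuration. With or without broadcast:

(i) the system is stabilizable by an acknowledgment-driven protocol if and only if $\Phi_{\rm ack}<0$;

(ii) it is stabilizable by some periodic protocol if and only if $\Phi_{\rm per}<0$.

*Proof.* Necessity is Lemma 1. For sufficiency, note that either condition implies $X_+\cap\bigcap_j\mathcal N_j=\{0\}$. Otherwise some cut is served by no node, and all $\varphi_j$ are nonnegative there.

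*Step 1: ranges.* A *session* is a run of at most $T$ consecutive slots granted to one node. Its first slot carries no data and is used for (F1) and (F2). At the start of a session the controller holds an estimate $\hat x\in X_+$. All devices know *ranges* $\mu_{mj}\ge d$ and $\nu_m$, all positive, such that
$$\operatorname{dist}(x_m-\hat x_m,\mathcal N_j)\le\mu_{mj}\quad(j\in\mathfrak S),\qquad\|\hat x_m\|\le\nu_m.\tag{7}$$
Initially $\hat x=0$ and all ranges equal $r+d$. In the one-sided configuration the controller cancels $\hat x$ by a jump after every session, and all terms containing $\nu_m$ are omitted.

For $s>0$, define
$$W_m(s):=X_m\cap\bigcap_{j:\,\mu_{mj}<s}\mathcal N_j,\qquad W(s):=\bigoplus_mW_m(s),\qquad I(s):=\{m:\nu_m\ge s\}.$$
Let $\bar s:=\sup\{s:W(s)\ne\{0\}\}$. By (F3),
$$\operatorname{dist}(x_m-\hat x_m,W_m(s))\le Cs,\qquad\|x_+-\hat x\|\le C\bar s.\tag{8}$$
Let $v^j$ be the supremum of those $s$ for which node $j$ serves $W(s)$ or $I(s)$, and $v^j:=0$ if there are none. A node with $v^j=0$ sends nothing.

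*Step 2: one session.* Let the session belong to node $j$, last for a time $D$, and deliver $S$ data bits. In this step $x$ is the state at its start.

Suppose $j$ is a sensor. The orthogonal projections of $W_m(s)$ on $X_m\cap\mathcal N_j^\perp$ form a decreasing chain. So there are an orthonormal basis $(f_\alpha)$ of $X_+\cap\mathcal N_j^\perp$, each vector lying in one $X_m$, and numbers $v_\alpha$, such that the projection of $W(s)$ is spanned by $\{f_\alpha:v_\alpha\ge s\}$. Each $v_\alpha$ is one of the ranges, so $v_\alpha\ge d$. Moreover,
$$\max_\alpha v_\alpha=v^j,\qquad\dim W(s)-\dim\big(W(s)\cap\mathcal N_j\big)=\#\{\alpha:v_\alpha\ge s\}.\tag{9}$$

For $s>v_\alpha$ we have $f_\alpha\perp W(s)$, so (8) gives $|f_\alpha^\top(x-\hat x)|\le Cv_\alpha$. The sensor's measurement $z_\alpha$ of $f_\alpha^\top x$ is therefore within $C_1v_\alpha$ of $f_\alpha^\top\hat x$. The sensor sends the stream of Lemma 3, repeating undelivered bits.

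Put $\mu^\circ_{mj}:=\min\{\mu_{mj},\zeta\}$ for all $m$, and let the other ranges keep their values. The controller picks a point $\hat x^\circ$ that, in the role of $x_+$, is consistent with (7) and with the decoded values. Then
$$\operatorname{dist}(x_m-\hat x_m^\circ,\mathcal N_i)\le C\max\{\mu^\circ_{mi},d\}\quad(i\in\mathfrak S),\qquad\|\hat x^\circ-\hat x\|\le C\bar s.$$

Suppose $j$ is an actuator. The controller applies Lemma 3 to the orthonormal coordinates of $\hat x_m$ in the modes that $j$ reaches, with $v_\alpha=\nu_m$. Put $\nu_m^\circ:=\min\{\nu_m,\zeta\}$ for these modes, and let the other ranges keep their values. The actuator obtains a vector $e$ in the sum of these $X_m$ with $\|e_m-\hat x_m\|\le C\nu_m^\circ$. By Assumption 2 it can apply the jump $-e^{AD}e$ at the end of the session. The controller puts $\hat x^\circ:=\hat x-e$.

In both cases the next estimate is $e^{AD}\hat x^\circ$. By (F4) and the invariance of each $\mathcal N_i$, there is $C_0\ge1$ such that (7) holds at the next session with
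$$\mu_{mi}^{\rm new}:=C_02^{(\lambda_m+\delta)D}\max\{\mu_{mi}^\circ,d\},\qquad\nu_m^{\rm new}:=C_02^{(\lambda_m+\delta)D}\max\{\nu_m^\circ,\bar s\}.\tag{10}$$
The ranges are thus functions of the record alone.

*Step 3: a potential.* Put $\varpi:=n/\eta$, and let $\varpi_j$ equal $\varpi$ for a sensor and $1$ for an actuator. Define
$$F_m:=\varpi\int_0^\infty\dim W_m(s)\,d(s^\eta)+n_m\nu_m^\eta,\qquad F:=\sum_mF_m,\qquad V:=F^{2/\eta}.$$
Then $\bar s^2\le V$ and $\nu_m^2\le V$. For sensor and actuator cuts respectively, put
$$p_c:=\frac{\varpi\, n(c)}F\int_0^\infty\mathbf 1\{W(s)=c\}\,d(s^\eta),\qquad p_c:=\frac{n(c)}F\int_0^\infty\mathbf 1\{I(s)=c\}\,d(s^\eta).$$
This is a probability vector, and
$$a(p)=\frac2F\sum_m\lambda_mF_m,\qquad b_j(p)=\frac{2\varpi_j(v^j)^\eta}F.\tag{11}$$

Use the superscript $\circ$ for quantities computed from $\mu^\circ,\nu^\circ$. In a sensor session, $W^\circ(s)$ equals $W(s)$ for $s\le\zeta$ and $W(s)\cap\mathcal N_j$ for $s>\zeta$. By (9), and directly for an actuator, $F-F^\circ=\varpi_j\sum_\alpha(v_\alpha^\eta-\zeta^\eta)^+$. Using $t^\eta-1\ge\eta\ln t$, (6) and (11), we get
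$$F-F^\circ\ge\tfrac12\eta(\ln2)\,b_j(p)(S-C)F-O_T(\eta^2)F.\tag{12}$$
By (10),
$$F_m^{\rm new}\le C_0^\eta2^{\eta(\lambda_m+\delta)D}\big(F_m^\circ+\varpi n_md^\eta+n_m\bar s^\eta\big).\tag{13}$$

The choice of $\varpi$ gives $n\bar s^\eta\le\eta F$. Suppose also that $\varpi nd^\eta\le\eta F$. Sum (13) over $m$, expand to first order in $\eta$, and use $F_m^\circ\le F_m$ and (12). Since $\ln t\le t-1$, this yields
$$\log\frac{V^{\rm new}}V\le(a(p)+2\delta)D-b_j(p)S+C+O_T(\eta).\tag{14}$$

We also need $a$ and the $b_i$ to change slowly. The first inequality in (6) gives $W^\circ(s)\supseteq W(2^Ss)$ and $\nu_m^\circ\ge2^{-S}\nu_m$. So a session reduces no $v^i$ by more than a factor $2^S$, and $F^{\rm new}\ge2^{-\eta S}F$. With (11) and (13), it follows that a session raises $a$, and lowers each $b_i$, by at most $O_T(\eta)$.

*Step 4: frames.* A frame consists of one session of $T_j$ slots for each node with $T_j>0$, where $\sum_jT_j=T$. Let $p$ and $F$ be taken at its start.

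In case (i), give the whole frame to a minimizer of $\varphi_j(p)$, and put $\Phi:=\Phi_{\rm ack}$. In case (ii), fix a rational $\pi$ with $\Phi:=\Phi_{\rm per}(\pi)<0$ and use $T_j=\pi_jT$. In both cases $\sum_jT_j\varphi_j(p)\le T\Phi$.

Suppose $\eta F\ge2\varpi nd^\eta$ and $\eta T\bar R\le1$. Then (14) applies to every session of the frame. The unused first slots cost only a constant, so
$$\log\frac{V_{l+1}}{V_l}\le\sum_{k\text{ in the frame}}\big(a(p)h_k-b_{\sigma_k}(p)R_k\big)+2\delta h_{\rm mati}T+C+O_T(\eta).$$
Therefore
$$\mathbb E[V_{l+1}\mid\text{past}]\le2^{\,T\Phi+2\delta h_{\rm mati}T+C+O_T(\eta)}\,V_l.\tag{15}$$
Choose $\delta$ with $4\delta h_{\rm mati}\le|\Phi|$, then $T$ large, then $\eta$ small. The factor in (15) is then at most $1/2$.

If instead $\eta F<2\varpi nd^\eta$, then (13) gives $V_{l+1}\le C'd^2$. Hence (5) holds. The bounds on $x_+$ and $u$ in Lemma 2 follow from (7), (8), (13) and (F1). ∎

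### B. The State-Dependent Protocol Case

The design above keeps one node on the network for many slots, because every change of node wastes a few bits. A protocol that signals through its grants must change nodes all the time, and so must RR. The next lemma removes this waste.

**Lemma 4.** Let $K\subset\mathbb R^q$ be a convex body, and let $f\ne0$ be a linear functional of the first $k$ coordinates. Let $w_i\ge0$ satisfy $\bar w:=\sum_{i\ge k}w_i>0$, and put
$$\Psi(K):=\sum_{i=1}^qw_i\log\mathrm{vol}_i(P_iK).$$
For each $\beta\in(0,1)$ there is $\theta$ such that $K^-:=K\cap\{f\le\theta\}$ and $K^+:=K\cap\{f\ge\theta\}$ satisfy
$$\Psi(K^-)\le\Psi(K)+\bar w\log\beta,\qquad\Psi(K^+)\le\Psi(K)+\bar w\log(1-\beta).$$
Both parts contain a homothetic copy of $K$ with ratio $\min\{\beta,1-\beta\}/q$.

*Proof.* For $i\ge k$, the hyperplane divides the volume of $P_iK$ in proportions $t_i(\theta)$ and $1-t_i(\theta)$. By continuity, choose $\theta$ with $\prod_{i\ge k}t_i^{w_i/\bar w}=\beta$. The weighted arithmetic–geometric mean inequality gives $\prod_{i\ge k}(1-t_i)^{w_i/\bar w}\le1-\beta$. The projections with $i<k$ can only shrink. This proves both inequalities.

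Let $\theta$ have relative position $u$ in the interval $f(K)$. Then $K^-$ and $K^+$ contain homothetic copies of $K$ with ratios $u$ and $1-u$. Hence $u^q\le t_i\le1-(1-u)^q$. Some $t_i$ is at least $\beta$ and some is at most $\beta$, so $u\ge\beta/q$ and $1-u\ge(1-\beta)/q$. ∎

We call this operation a *$\beta$-split along $f$*.

**Theorem 2.** Let Assumption 1 hold for a one-sided broadcast network.

(i) The system is stabilizable by a state-dependent protocol if and only if $\Phi_{\rm st}<0$.

(ii) It is stabilizable under a given periodic protocol with frequencies $\pi$ if and only if $\Phi_{\rm per}(\pi)<0$.

*Proof.* Necessity is Lemma 1. We prove sufficiency.

*Step 1: ellipsoids.* At the start of each frame, all devices know centered ellipsoids $E_m\subset X_m$ with $x_m\in E_m$. Initially these are balls of radius $r+d$. Let $s_{m1}\ge\dots\ge s_{mn_m}>0$ be the semi-axes. Let $\xi_m\in\mathbb B$ be the coordinates of $x_m$ in the principal axes, divided by the semi-axes. Put
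$$F_m:=\sum_is_{mi}^\eta,\qquad F:=\sum_mF_m,\qquad V:=F^{2/\eta},\qquad\bar s:=\max_ms_{m1},$$
$$v^j:=\max_m\max_{e\in E_m}\operatorname{dist}(e,\mathcal N_j).$$

The axes need not span cuts, so we construct $p$ indirectly. Let $W_m(s):=X_m\cap\bigcap_{j:v^j<s}\mathcal N_j$. By (F3), $E_m$ lies within $Cs$ of $W_m(s)$. Therefore
$$k_m(s):=\#\{i:s_{mi}>s\}\le\dim W_m(s/C).$$
For $\theta\in(0,1)$, let $c(s,\theta)$ be the sum of those $W_m(s/C)$ for which $k_m(s)>\theta\dim W_m(s/C)$. The average over $\theta$ of $\dim(c(s,\theta)\cap X_m)$ is $k_m(s)$. Hence
$$p_c:=\frac{n(c)}F\int_0^\infty\!\!\int_0^1\mathbf 1\{c(s,\theta)=c\}\,d\theta\,d(s^\eta)$$
is a probability vector. The space $c(s,\theta)$ is zero for $s\ge\bar s$, and it lies in $\mathcal N_j$ for $s>Cv^j$. Thus
$$a(p)=\frac2F\sum_m\lambda_mF_m,\qquad b(p)\le\frac{2\bar s^\eta}F,\qquad b_j(p)\le\frac{2(v^j)^\eta}F+O(\eta).\tag{16}$$

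*Step 2: splitting.* The first slot of the frame is used for (F1) and (F2). In case (i) it goes to an arbitrary fixed node. During the other slots, all devices maintain convex bodies $K_m$ that locate $\xi_m$, starting from $K_m=[-1,1]^{n_m}$. Use the weights $w_{mi}:=s_{mi}^\eta-s_{m,i+1}^\eta$, with $s_{m,n_m+1}:=0$, and put $\Psi:=\sum_m\Psi(K_m)$. Initially $\Psi=F$.

In case (i), number the nodes $1,\dots,L$ and put
$$\pi_j:=\frac{2^{-\varphi_j(p)/b(p)}}{\sum_i2^{-\varphi_i(p)/b(p)}}.$$
These numbers are bounded below by a positive constant. In each slot the protocol works on the first coordinate of a mode with $s_{m1}=\bar s$. For $j=1,2,\dots,L-1$ in turn, it makes a $\beta$-split with $\beta=\pi_j/(\pi_j+\dots+\pi_L)$. If the true coordinate is on the lower side, it keeps that part, grants node $j$ and stops. Otherwise it keeps the upper part and continues, granting node $L$ if it never stops. By Lemma 4, a grant to $j$ lowers $\Psi$ by at least $\bar s^\eta\log(1/\pi_j)$.

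In case (ii) the grants are prescribed, and no such splits are made.

Next we describe the sensors. Let $\Gamma$ be a constant, chosen below as a function of $T$. A sensor with $v^j=0$ or $v^j<2^\Gamma d$ is silent. Any other sensor $j$ fixes, for the whole frame, a mode $m$ and a unit vector $f\in X_m\cap\mathcal N_j^\perp$ with $\max_{e\in E_m}f^\top e=v^j$. Then
$$f^\top x/v^j=\sum_i\gamma_i\xi_{mi},\qquad\sum_i\gamma_i^2=1,\qquad|\gamma_i|\le s_{mi}/v^j.$$
Let $f_j$ be this sum restricted to the indices with $s_{mi}\ge2^{-\Gamma}v^j$. For large $\Gamma$, the functional $f_j$ has norm at least $1/2$. By (F2), the sensor knows $f_j(\xi_m)$ within $C2^{-\Gamma}$.

When granted, the sensor makes $\bar R$ successive $\tfrac12$-splits of $K_m$ along $f_j$. It follows its own measured value and reports the side each time. Only the splits whose bits are delivered are retained. Each delivered bit lowers $\Psi$ by at least $2^{-\eta\Gamma}(v^j)^\eta$.

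*Step 3: closing the frame.* There are at most $T(L+\bar R)$ retained splits. By Lemma 4, each final $K_m$ contains a ball of some radius $\varrho\in(0,1]$ that depends on $T$ but not on $\Gamma$ or $\eta$. Choose $\Gamma$ so that the measurement errors above are at most $\varrho/2$.

Then $\xi_m$ violates each split inequality by at most $\varrho/2$, while the center of that ball satisfies it with margin at least $\varrho/2$. So their midpoint lies in $K_m$. By John's theorem [20], there are $z_m$ and $M_m$ with
$$z_m+\tfrac1nM_m\mathbb B\subseteq K_m\subseteq z_m+M_m\mathbb B.$$
Consequently $\xi_m\in z_m+3M_m\mathbb B$.

Let $s_{m1}^\circ\ge s^\circ_{m2}\ge\cdots$ be the singular values of $\operatorname{diag}(s_{mi})M_m$. The singular values of $M_m$ lie in $[\varrho,n^{3/2}]$, and hence so do the ratios $s^\circ_{mi}/s_{mi}$. Bounding the norm of the $k$th compound matrix by its Frobenius norm gives
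$$\prod_{i\le k}s_{mi}^\circ\le C\max_{|J|=k}\ \mathrm{vol}_k(P_JK_m)\prod_{i\in J}s_{mi},$$
where $P_J$ projects on the coordinates in $J$. If $s_{m,k+1}\le\varrho^ns_{mk}$, the term $J=\{1,\dots,k\}$ dominates up to a factor $C$. In that case
$$\sum_{i\le k}\log\frac{s^\circ_{mi}}{s_{mi}}\le\log\mathrm{vol}_k(P_kK_m)+C.\tag{17}$$
Otherwise $w_{mk}=O_T(\eta)F$, and both sides of (17) are $O_T(1)$. A first-order expansion in $\eta$ and summation by parts now give
$$\begin{aligned}\sum_{m,i}(s_{mi}^\circ)^\eta&=F+\eta\ln2\sum_{m,k}w_{mk}\sum_{i\le k}\log\frac{s^\circ_{mi}}{s_{mi}}+O_T(\eta^2)F\\&\le F+\eta(\ln2)(\Psi_{\rm final}+CF)+O_T(\eta^2)F.\end{aligned}\tag{18}$$

Let $D$ be the duration of the frame. The controller propagates the points represented by the $z_m$ to the end of the frame and cancels them by a jump. By (F4), the new state lies in known centered ellipsoids with semi-axes
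$$s_{mi}^{\rm new}:=C_02^{(\lambda_m+\delta)D}\max\{s^\circ_{mi},d\}.\tag{19}$$

*Step 4: drift.* Suppose $n(2^\Gamma d)^\eta\le\eta F$. Then every silent sensor has $b_j(p)=O(\eta)$. Combining Step 2 with (16), (18) and (19) gives
$$\log\frac{V_{l+1}}{V_l}\le\sum_{k\text{ in the frame}}\big(a(p)h_k-b_{\sigma_k}(p)R_k+b(p)\log\pi_{\sigma_k}\big)+2\delta h_{\rm mati}T+C+O_T(\eta).$$
The first slot has been absorbed in $C$, and the terms $\log\pi_{\sigma_k}$ are absent in case (ii).

In case (i), for every $j$,
$$\pi_j^{b(p)}\,\mathbb E_j2^{a(p)h-b_j(p)R}=2^{\psi(p)}.$$
So whichever grants the state produces, conditioning slot by slot gives (15) with $\Phi=\Phi_{\rm st}$. In case (ii), take $T$ to be a multiple of the period. Then (15) holds with $\Phi=\Phi_{\rm per}(\pi)$.

If instead $n(2^\Gamma d)^\eta>\eta F$, then (19) gives $V_{l+1}\le C'd^2$. Choose $\delta,T,\eta$ as after (15). Since $\bar s^2\le V$, Lemma 2 applies. ∎

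**Remark 1.** The protocol in Theorem 2(i) is itself a quantizer. It compares one linear function of the sampled state with $L-1$ thresholds, assigning larger shares to the more useful nodes. No quadratic protocol stabilizes a system that this protocol cannot. □

### C. Comparison of the Protocols

**Corollary 1.** Under the assumptions of Theorem 1, let all links have the same law, and let $X_+\cap\bigcap_j\mathcal N_j=\{0\}$. List each $\lambda_m$ exactly $n_m$ times in the one-sided configuration, and $2n_m$ times in the two-sided one. Let $\Lambda_k$ be the sum of the $k$ largest entries. The system is stabilizable by an acknowledgment-driven protocol if and only if
$$\mathbb E\,2^{\frac2k(\Lambda_kh-R)}<1\quad\text{for every }k\text{ up to the length of the list}.\tag{20}$$
It then suffices to give each frame to the node with the largest $\varpi_j(v^j)^\eta$, which is a weighted TOD rule on the ranges.

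*Proof.* The function $\phi(a,b):=\log\mathbb E2^{ah-bR}$ is convex, nondecreasing in $a$ and nonincreasing in $b$.

For sufficiency, write $F$ from the proof of Theorem 1 as a sum with one term per list entry. The terms are $\varpi s^\eta$ for each unit drop of $\dim W_m(s)$, and $\nu_m^\eta$ repeated $n_m$ times. Let $\vartheta$ be the vector of these terms multiplied by $2/F$. By (11), $a(p)$ is the inner product of $\vartheta$ with the list. Every cut is served by some node, so $\max_jb_j(p)=\max_\alpha\vartheta_\alpha$.

The vector $\vartheta$ is a convex combination of the vectors $\frac2{|J|}\mathbf 1_J$ over its upper level sets $J$. Its maximum is the same combination of the numbers $2/|J|$. Hence
$$\min_j\varphi_j(p)\le\max_k\phi(2\Lambda_k/k,\,2/k)<0,$$
which is all that Step 4 uses.

For necessity, sort the list decreasingly, keeping the entries of each mode together in a run. Suppose the first $k$ entries exhaust a set $I$ of modes. Put $p$ on the sensor cut $\bigoplus_IX_m$, sharing it equally with the actuator cut $I$ in the two-sided configuration. Then $a(p)=2\Lambda_k/k$ and $b_j(p)\le2/k$, so $\Phi_{\rm ack}<0$ gives (20) for this $k$.

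Within the first run, monotonicity gives the remaining inequalities. Within a later run, the points $(2\Lambda_k/k,2/k)$ lie on the segment between two points already treated, and convexity gives them. ∎

Condition (20) does not depend on the number of nodes or on how the outputs are divided among them. For one sensor and constant $h$, its inequalities are those shown to be necessary in [8].

**Corollary 2.** (i) If $h$ and $R$ are deterministic for each node, then $\Phi_{\rm ack}=\Phi_{\rm per}$.

(ii) Suppose $h$ has the same law for all nodes and is independent of $R$. If $\Phi_{\rm ack}<0$, then $\Phi_{\rm per}(\pi)<0$ for uniform $\pi$ after all intervals and delays are divided by $L$.

*Proof.* In (i) the $\varphi_j$ are linear, so the minimax theorem applies. In (ii), Jensen's inequality and $\log\mathbb E_j2^{-b_jR}\le0$ give
$$\log\mathbb E2^{ah/L}+\frac1L\sum_j\log\mathbb E_j2^{-b_jR}\le\frac1L\min_j\varphi_j(p)\le\frac{\Phi_{\rm ack}}L.\qquad∎$$

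## V. Numerical Example

Let $A=(\ln2)I_L$, $B=I_L$ and $y_j=x_j$, on a one-sided broadcast network with a constant interval $h$. Each packet of $\bar R$ bits is lost with probability $q\in(0,1)$. Put
$$\chi(b):=-\log\big(q+(1-q)2^{-b\bar R}\big).$$
The cuts are the coordinate subspaces. For a cut of dimension $k$, we have $\varphi_j=2h-\chi(2/k)$ at its $k$ nodes and $\varphi_j=2h$ at the others.

A periodic protocol gives some node a frequency of at most $1/L$, so it needs $h<\chi(2)/(2L)$. Concavity gives $k\chi(2/k)\ge\chi(2)$, so RR attains this limit by Theorem 2(ii). By Corollary 1, acknowledgment-driven protocols succeed exactly when $h<\chi(2/L)/2$. The ratio of the two limits tends to $L$ as $\bar R\to\infty$, so the factor in Corollary 2(ii) is sharp.

For $L=4$, $\bar R=8$ and $q=0.2$, the exact limits are about $0.290$ for periodic protocols and $1$ for acknowledgment-driven protocols. The cut $\mathbb R^4$ gives $\psi=2h-3$, so no protocol at all tolerates $h\ge1.5$.

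With empty packets, $\bar R=0$, the first two classes fail for every $h$. In contrast, $\psi(p)=2h-b(p)\log L$, so a state-dependent protocol succeeds exactly when $h<(\log L)/L$.

## VI. Conclusion

For i.i.d. acknowledged links and known bounds on the initial state and the disturbance, one family of convex functions decides stabilizability under periodic, acknowledgment-driven and state-dependent scheduling. The three conditions are exact for arbitrary output matrices on a one-sided broadcast network. The first two remain exact without broadcast, and with networked actuators under Assumption 2.

Only necessity has been proved for actuator nodes that violate Assumption 2, and for state-dependent protocols on two-sided or non-broadcast networks. These cases, unbounded disturbances, and actuators restricted to a zero-order hold are left for future work.

## References

[1] W. Ren and J. Xiong, "Stability and $\mathcal H_\infty$ performance analysis of stochastic linear networked and quantized control systems," arXiv:2103.02894, 2021.

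[2] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, no. 3, 2002.

[3] D. Nešić and D. Liberzon, "A unified framework for design and analysis of networked and quantized control systems," *IEEE Trans. Autom. Control*, vol. 54, no. 4, 2009.

[4] W. P. M. H. Heemels, A. R. Teel, N. van de Wouw, and D. Nešić, "Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance," *IEEE Trans. Autom. Control*, vol. 55, no. 8, 2010.

[5] M. C. F. Donkers, W. P. M. H. Heemels, D. Bernardini, A. Bemporad, and V. Shneer, "Stability analysis of stochastic networked control systems," *Automatica*, vol. 48, no. 5, 2012.

[6] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

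[8] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, no. 2, 2009.

[9] L. Xu, Y. Mo, and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999, 2015.

[10] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, vol. 44, no. 2, 2005.

[11] G. N. Nair, R. J. Evans, and P. E. Caines, "Stabilising decentralised linear systems under data rate constraints," *Proc. IEEE Conf. Decision and Control*, 2004.

[12] A. P. Johnston and S. Yüksel, "Stochastic stabilization of partially observed and multi-sensor systems driven by Gaussian noise under fixed-rate information constraints," arXiv:1209.4365, 2012.

[13] A. Kundu and D. E. Quevedo, "Design of periodic scheduling and control for networked systems under random data loss," arXiv:2010.08447, 2020.

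[14] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[15] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, no. 12, 1992.

[16] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

[17] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[18] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[19] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

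[20] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on His 60th Birthday*, Interscience, 1948.
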